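# Smoothed Tensor Completion: Polynomial Time at the Information-Theoretic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor of order $k$, side $n$ and constant rank has $O(n)$ parameters, yet general polynomial-time methods need about $n^{k/2}$ uniformly random entries to complete it. Rank one is a known exception, because each entry is then a single product and elimination applies. We show that the gap disappears at every fixed rank once the factors are slightly perturbed. Our algorithm recovers the tensor to any precision, in polynomial time, as soon as each slice contains $r$ revealed entries, where $r$ is the rank. This takes $n\log n+(r-1)n\log\log n+O(n)$ entries, and recovery is impossible one entry earlier. The algorithm estimates the magnitudes of the factors from squared entries, uses them to split each entry into $r$ error-free parity equations, and solves these by elimination. For Gaussian factors observed under Gaussian noise of any constant variance, it attains vanishing error from $n^{1+o(1)}$ entries.

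## 1 Introduction

Tensor completion asks for the entries of a multiway table when only a few have been measured. Consider a screen that records a response for combinations of a drug, a cell line and an assay, with $n$ choices of each. If the table has small rank, about $n\log n$ random measurements determine all $n^3$ responses [10]. The efficient algorithms available for this task ask for about $n^{3/2}$ measurements, and for about $n^{k/2}$ when the table has $k$ modes [2, 11, 13, 15, 16, 18].

The usual explanation is a connection with refuting random $k$-XOR formulas [2]. That connection concerns algorithms that tolerate corrupted entries. It leaves open whether the barrier is real for exact completion, or for the standard random models. At rank one it is not, since exact entries give linear equations in the logarithms and signs of the factors [9]. At rank two an entry is a sum of products, and these equations are lost. To our knowledge, no polynomial-time algorithm using $n^{k/2-\Omega(1)}$ uniformly random entries was known at any rank $r\ge2$, even for independent standard Gaussian factors and no noise.

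We make three contributions. (1) For every fixed order and rank, we complete smoothed tensors in polynomial time at the exact moment when recovery becomes possible. (2) We give a deterministic condition on the factors under which most of their rows can be estimated from $O(n\log n)$ entries, with error proportional to a bound on the noise. (3) We show that $n^{1+o(1)}$ entries suffice for Gaussian factors under Gaussian noise of constant variance.

## 2 Problem Statement

**Data assumptions.** Fix an order $k\ge3$ and a rank $r\ge1$. Let $V_1,\dots,V_k$ be disjoint sets of $n$ *vertices*, with union $V$. An *entry* is a tuple $e\in V_1\times\dots\times V_k$, which we also treat as a set. The *slice* of $v$ consists of the entries containing $v$. An array $A=(a_v)_{v\in V}$ of rows $a_v\in\mathbb R^r$ defines the tensor
$$T(A)_e=\sum_{s=1}^r\prod_{v\in e}a_{vs}.$$
The unknown tensor is $T=T(A)$. Its entries are revealed in a uniformly random order, independent of $A$.

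For $\phi\ge2$, we call $A$ *$\phi$-smoothed* if the numbers $a_{vs}$ are independent, have densities bounded by $\phi$, and satisfy $\mathbb E a_{vs}^{12}\le\phi^{12}$. Their distributions are unknown and may all differ. Standard Gaussian factors qualify. So do arbitrary factors in $[-1,1]$ perturbed by independent $N(0,\varrho^2)$ variables, with $\phi=O(1/\varrho)$ for $\varrho\le1$.

**Background and notation.** We write $A^\ell$ for the $n\times r$ matrix of rows in $V_\ell$, and $A^\ell_s$ for its $s$th column. The symbol $\circ$ denotes the entrywise product. For $v\in e$, let $w_{e,v}$ be the entrywise product of the rows $a_u$ with $u\in e\setminus\{v\}$, so that $T_e=a_v\cdot w_{e,v}$.

For tensors and for vectors of length $n$, $\|\cdot\|$ is the *root mean square* norm and $\langle\cdot,\cdot\rangle$ is its inner product. Singular values of factor matrices and unfoldings refer to this normalization. The Euclidean norm is $|\cdot|$. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$.

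A *$K$-rescaling* of $A$ permutes the $r$ components and multiplies each column $A^\ell_s$ by a number $c_{\ell s}$, where $1/K\le|c_{\ell s}|\le K$ and $\prod_\ell c_{\ell s}=1$. It leaves $T$ unchanged. A *batch of degree $D$* contains each entry independently with probability $p=D/n^{k-1}$, and so has $Dn$ entries on average.

**Problem statement.** Given $k,r,\phi$, a precision $\varepsilon$ and the revealed entries, we want an array $X$ with $\max_e|T(X)_e-T_e|\le\varepsilon$. The time allowed is $\mathrm{poly}(n,\log(1/\varepsilon))$, and the number of entries must not depend on $\varepsilon$. We count arithmetic operations, and we read each entry to polynomially many bits.

**Scope and limitations.** The order and rank are fixed. The results are asymptotic, their constants are large, and we report no experiments. We do not treat all incoherent tensors.

We also do not tolerate a constant fraction of corrupted entries. Indeed, take a planted noisy $k$-XOR instance and multiply the right-hand side of each clause $e$ by $\prod_{v\in e}|g_v|$, with independent Gaussian $g_v$. The result is a sample from a Gaussian rank-one tensor with some signs flipped. Our results are therefore compatible with the conjectured hardness of noisy XOR and with the lower bounds of [2].

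## 3 Low-Rank Tensors: Recovery

**Recovery: preliminaries.** A small example shows the main idea. Let $r=2$, and suppose that we know the magnitudes $|a_{vs}|$ approximately. They might tell us that the two terms of some entry have sizes close to $5$ and $2$. The entry must then be close to one of $7,3,-3,-7$. If we observe $3.1$, we learn that
$$\prod_{v\in e}\operatorname{sign}(a_{v1})=+1,\qquad\prod_{v\in e}\operatorname{sign}(a_{v2})=-1.$$
These equations are exact although the magnitudes were not. They are linear over $\mathbb F_2$, and each involves only one component.

The magnitudes are cheap to estimate. Averaging $T$ over all but two modes gives a matrix, which can be estimated from nearly linearly many entries. For centered factors the signal in this matrix cancels. If we square the entries first, it does not.

### 3.1 Smoothed Formulation

Let $\tau$ be the first time at which each of the $kn$ slices contains at least $r$ revealed entries.

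**Theorem 3.1.** *There are constants $c,C>0$, depending only on $k$ and $r$, and a randomized algorithm with the following properties. Let $A$ be $\phi$-smoothed with $\phi\le n^c$, and let $\varepsilon\in(0,1)$.*

*i) Given the first $\max\{\tau,\lceil\phi^Cn\rceil\}$ entries, the algorithm runs in time $\mathrm{poly}(n,\log(1/\varepsilon))$ and w.h.p. returns $X$ with $\max_e|T(X)_e-T_e|\le\varepsilon$. In particular, for fixed $\phi$ the first $\tau$ entries suffice.*

*ii) Given only the first $\tau-1$ entries, the best success probability of any estimator tends to zero as $\varepsilon\to0$, for every fixed $n\ge r$.*

*iii) $\tau=n\log n+(r-1)n\log\log n+O_{\mathbb P}(n)$.*

The proof is in Appendix C. For fixed $\phi$, the computational and statistical thresholds thus coincide down to a single entry.

### 3.2 Deterministic Formulation

Most of the algorithm uses only that the rows do not concentrate near a quadratic cone.

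**Definitions.** For $\lambda\ge2$, an array is *$\lambda$-regular* if the following hold for every mode $\ell$ and component $s$.

- **(R1)** $\frac1n\sum_{v\in V_\ell}a_{vs}^6\le\lambda^6$.
- **(R2)** For every quadratic form $Q$ on $\mathbb R^r$ in which $x_s^2$ has coefficient $1$, and every $t>0$, at most a fraction $\lambda t+n^{-1/3}$ of the vertices $v\in V_\ell$ satisfy $|Q(a_v)|\le t^2$.

No relation between different modes is required, so symmetric tensors are allowed. A $K$-rescaling of a $\lambda$-regular array is $K\lambda$-regular.

**Theorem 3.2.** *There is a constant $C_0=C_0(k,r)$ such that the following holds. Let $A$ be $\lambda$-regular, and let $Y$ be any fixed tensor with $\max_e|Y_e-T_e|\le\xi$. Suppose that*
$$0<\xi\le\lambda^{-C_0},\qquad \max\{\tfrac1{12}\log n,\ \lambda^{C_0}\}\le D\le n^{1/4}.$$
*Given $\lambda,\xi,D$ and the values of $Y$ on six independent batches of degree $D$, one can compute a set $S\subseteq V$ and rows $(x_v)_{v\in S}$ in time $\mathrm{poly}(n,\log(1/\xi))$. W.h.p., $|V\setminus S|\le n/\lambda$ and some $\lambda^{C_0}$-rescaling $A'$ of $A$ satisfies*
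$$\Big(\frac1n\sum_{v\in S}|x_v-a'_v|^2\Big)^{1/2}\le\lambda^{C_0}\xi.$$

The proof is in Appendix B. For constant $\lambda$, the admissible noise level is a constant.

## 4 Learning Algorithms

We now describe the stages. The first five use the six batches of Theorem 3.2, with certification performed twice.

**Magnitudes.** For each mode, collapse the squared entries to a matrix and compute its leading $r^2$ singular vectors. Their span nearly contains each vector $A^\ell_s\circ A^\ell_s$. Searching a net in this space of constant dimension gives a short list of candidates, one of which has accurate magnitudes on most rows.

**Certification.** One false equation can ruin elimination, so we must know which rows are accurate. For each vertex, search a grid for a row that nearly fits many fresh entries of its slice, allowing a different choice of signs for each entry. A wrong row fits so few entries that a union bound excludes every wrong row at every vertex.

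**Signs.** Keep the fresh entries for which exactly one sign pattern fits. Solve the resulting $r$ systems over $\mathbb F_2$.

**Selection.** Choose the candidate with the least error on another batch. Certify its rows again, now with their signs fixed.

**Refinement.** Discard a few vertices with atypical samples and fix the scaling of the columns. The squared loss is then strongly convex on a small box around the estimate. Minimize it there.

**Propagation.** For exact completion, repeatedly find an unsolved vertex with $r$ revealed entries whose other vertices are solved. Its row is the solution of an $r\times r$ linear system.

**Gaussian noise.** Gaussian noise of constant variance violates the uniform bound in Theorem 3.2. However, Gaussian factors have $n^{1-o(1)}$ unusually long rows, and on the subtensor that they index the signal dominates even the largest noise value. We solve that subtensor first and recover the other rows by regression.

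**Theorem 4.1.** *Let the $a_{vs}$ be independent standard Gaussians. Suppose that we observe $Y_e=T_e+\nu g_e$, where the $g_e$ are further independent standard Gaussians and $\nu\ge0$ is a known constant. For $(\log n)^{-1/4}\le\varepsilon\le1$, a polynomial-time algorithm given*
$$n\exp\big(C(\varepsilon^{-2}\log n)^{1/k}\big)=n^{1+o(1)}$$
*uniformly random entries returns $X$ with $\|T(X)-T\|\le\varepsilon$ w.h.p. Here $C$ depends only on $k,r,\nu$.*

The proof is in Appendix D. For comparison, $\|T\|=\sqrt r+o(1)$ w.h.p.

## 5 Related Work

Polynomial-time completion from uniform samples has been analyzed through alternating minimization [11, 13], sum-of-squares relaxations [2, 16], spectral methods [15, 17] and gradient methods [6, 18]. At constant rank, these guarantees require at least on the order of $n^{k/2}$ entries. They cover worst-case incoherent factors or growing rank, which we do not. Nearly linear sample sizes are known without an efficient algorithm [8]. In particular, Hamaguchi and Tanigawa [10] show that a generic tensor has a unique rank-$r$ completion from $n\log n+(r+o(1))n\log\log n$ entries. Theorem 3.1 uses slightly fewer entries and is efficient, although it asserts recovery of the planted tensor rather than algebraic uniqueness.

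Efficient algorithms with nearly linear sample size exist under adaptive sampling [12], specially designed sampling [14], or side information. In the last setting, Yu and Xi [19] collapse the tensor to matrices using known vectors that correlate with its factors. Our first stage applies their collapse to the squared entries, where the constant vector serves this purpose.

The closest algorithm is that of Gomez-Leos and López [9], who complete rank-one tensors by elimination over $\mathbb F_2$ and $\mathbb R$; see also [21]. The passage from products of unknown factors to a linear system on their incidence vectors also underlies the product-and-ratio criterion of Bravo-Hermsdorff et al. [5, Theorem 3.2]. We use this linearization for the signs. The new step is to extract error-free equations for each component from a sum of components.

Smoothed factor models are standard in tensor decomposition [3], and Lemma B.4 is an elementary case of robust uniqueness [4]. Lattice methods overcome other apparent computational gaps when the noise is exponentially small [7, 20].

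## 6 Conclusion

At fixed order and rank, smoothed tensors can be completed efficiently as soon as they can be completed at all. The $n^{k/2}$ barrier also fails in the Gaussian model with constant noise. Questions that remain include: *i)* how fast the rank may grow; *ii)* whether $n\,\mathrm{polylog}\,n$ entries suffice under Gaussian noise; and *iii)* whether the net searches can be replaced by a practical procedure.

## Appendix A: Regular Arrays and Random Batches

**Definitions and notation.** In Appendices A and B we work under the hypotheses of Theorem 3.2, with $n$ large. A *scale* is a number $\lambda^{-j}$ with a constant exponent $j\ge1$. We choose finitely many scales. The letter $C$ denotes constants, varying between occurrences, that depend on $k$ and $r$ but not on these choices. Since $\lambda\ge2$, constant factors can be absorbed into $\lambda^C$.

The constant $C_0$ is chosen last. Hence every fixed power of $\lambda$ that occurs below is at most $\sqrt D$. Its product with $D^{-1/4}$, $\xi$ or $n^{-1/3}$ is smaller than every chosen scale. We call such products *negligible*.

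We repeatedly use that a binomial variable of mean $m$ is at least $j\ge m$ with probability at most $(\mathrm em/j)^j$.

**Lemma A.1.** *A $\lambda$-regular array has the following properties.*

*i) The average of $T_e^6$ is at most $(r\lambda^k)^6$. In each mode, at most a fraction $r(\lambda/B)^6$ of the rows have $\|a_v\|_\infty>B$.*

*ii) For $Q$ as in (R2), the vector $(Q(a_v))_{v\in V_\ell}$ has norm at least $\lambda^{-C}$. The singular values of $A^\ell$ lie in $[\lambda^{-C},\lambda^C]$, even after up to $n/2$ rows are set to zero.*

*iii) Fix $j$ distinct modes and a nonzero $y\in\mathbb R^r$. The fraction of tuples from these modes with $|y\cdot(a_{v_1}\circ\dots\circ a_{v_j})|\le t^j\|y\|_\infty$ is at most $j(\lambda t+n^{-1/3})$.*

*Proof.* Part i) follows from (R1) by the inequalities of Minkowski and Markov. The upper bound in ii) also follows from (R1).

With $t=1/(8\lambda)$, condition (R2) gives $|Q(a_v)|>t^2$ for at least three quarters of the rows. This proves the first claim in ii). For the least singular value, take $Q(x)=(y\cdot x/y_s)^2$, where $|y_s|=\|y\|_\infty$.

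For iii), use the same $s$. Outside a fraction $(j-1)(\lambda t+n^{-1/3})$ of the tuples, $|a_{v_is}|>t$ for all $i<j$. Then $y'=y\circ a_{v_1}\circ\dots\circ a_{v_{j-1}}$ satisfies $|y'_s|\ge t^{j-1}\|y\|_\infty$. Apply (R2) to $(y'\cdot x/y'_s)^2$ in the last mode. ∎

The vectors $\bigotimes_{\ell\in I}A^\ell_s$, for $s\le r$, are among the columns of a Kronecker product. For every nonempty set $I$ of modes, the matrix that they form therefore also has singular values in $[\lambda^{-C},\lambda^C]$.

The next two lemmas hold for any batch $\Omega$ of degree $D\in[\frac1{12}\log n,n^{1/4}]$.

**Lemma A.2.** *Fix two modes and numbers $c_e$ with $|c_e|\le W$. Let $N_{uv}$ be the sum of $c_e$ over the entries $e\in\Omega$ containing $u$ and $v$. W.h.p., the $n\times n$ matrix $N-\mathbb EN$ has Euclidean operator norm at most $WD^{3/4}$.*

*Proof.* By [1, Theorem 3.1], if the $g_{uv}$ are independent standard Gaussians and $b$ is a fixed $n\times n$ matrix, then
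$$\mathbb E\|(g_{uv}b_{uv})\|_{\rm op}\le C\Big(\max_u|b_{u\cdot}|+\max_v|b_{\cdot v}|+\sqrt{\log n}\,\max_{u,v}|b_{uv}|\Big).$$
The $N_{uv}$ are independent, so symmetrization gives $\mathbb E\|N-\mathbb EN\|_{\rm op}\le\sqrt{2\pi}\,\mathbb E\|(g_{uv}N_{uv})\|_{\rm op}$.

Let $\Delta_1$ and $\Delta_2$ be the largest numbers of sampled entries through one vertex and through two vertices. An exponential moment bound gives $\mathbb E\Delta_1\le\log(kn)+2D\le CD$. Also $\mathbb P(\Delta_2\ge j)\le(kn)^2(D/n)^j$, so $\mathbb E\Delta_2\le C$. Conditioning on $N$, we obtain
$$\mathbb E\|N-\mathbb EN\|_{\rm op}\le CW\,\mathbb E\big[\sqrt{\Delta_1\Delta_2}+\Delta_2\sqrt{\log n}\big]\le CW\sqrt D.$$
Markov's inequality finishes the proof. ∎

**Lemma A.3.** *Let $D^{-1/2}\le\alpha\le1$. W.h.p., for every nonempty $U\subseteq V$ with $|U|\le\alpha n/3$, fewer than $\alpha D|U|$ entries of $\Omega$ contain two or more vertices of $U$.*

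*Proof.* Let $|U|=u$ and $x=u/(\alpha n)\le1/3$. The number of such entries is binomial with mean at most $u^2D/(2n)$. The probability that some set of size $u$ fails is at most
$$\Big(\frac{\mathrm ek}{\alpha x}\Big)^u\Big(\frac{\mathrm ex}2\Big)^{\alpha Du}\le\Big(\frac{\mathrm e^2k}{\alpha}2^{-\alpha D}\Big)^u.$$
The sum over $u\ge1$ tends to zero. ∎

## Appendix B: Proof of the Deterministic Result

**Definitions.** Let $\Sigma=\{\pm1\}^r$ in the *unsigned* case and $\Sigma=\{(1,\dots,1)\}$ in the *signed* case. Put $d(y,a)=\min_{\sigma\in\Sigma}\|\sigma\circ y-a\|_\infty$. An array $X$ is a *$\delta$-estimate* if $d(x_v,a_v)\le\delta$ on a set $S$ with $|V\setminus S|\le\delta n$. It is *certified* if such a set $S$ is supplied with it.

We write $\hat w_{e,v}$ for the entrywise product of the $x_u$ with $u\in e\setminus\{v\}$. In each lemma, the batch $\Omega$ is independent of the input estimate.

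### B.1 Magnitudes

**Lemma B.1.** *For every scale $\delta$, one batch yields a list of at most $\sqrt D$ arrays that w.h.p. contains an unsigned $\delta$-estimate.*

*Proof.* We treat mode 1; the other modes are symmetric. For $u\in V_1$ and $v\in V_2$, let $M_{uv}$ be the average of $T_e^2$ over entries containing $u$ and $v$. Let such matrices act by $(My)_u=\frac1n\sum_vM_{uv}y_v$. Then
$$My=\sum_{t,t'}G_{tt'}\,\langle A^2_t\circ A^2_{t'},y\rangle\,A^1_t\circ A^1_{t'},\qquad G_{tt'}=\prod_{\ell\ge3}\langle A^\ell_t,A^\ell_{t'}\rangle .$$
Thus $M$ has rank at most $r^2$.

Let $z$ be the component of $A^2_s\circ A^2_s$ orthogonal to all $A^2_t\circ A^2_{t'}$ with $(t,t')\ne(s,s)$. Lemma A.1 ii) gives $\|z\|\ge\lambda^{-C}$ and $G_{ss}\ge\lambda^{-C}$. Moreover,
$$Mz=G_{ss}\|z\|^2\,A^1_s\circ A^1_s.\tag{1}$$

For a cutoff $W$, form
$$\widetilde M_{uv}=\frac nD\sum_{e\in\Omega:\ u,v\in e}\min\{Y_e^2,W\}.$$
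The function $y\mapsto\min\{y^2,W\}$ is $2\sqrt W$-Lipschitz. By Lemma A.1 i), truncation changes the tensor $T\circ T$ by at most $\lambda^C/\sqrt W$ in norm. The norm of one of our operators is at most the root mean square of its entries. Together with Lemma A.2, this gives, w.h.p.,
$$\|\widetilde M-M\|_{\rm op}\le\lambda^CW^{-1/2}+2\sqrt W\xi+WD^{-1/4}.\tag{2}$$

Let $P$ project onto the leading $r^2$ left singular vectors of $\widetilde M$. Since $M$ has rank at most $r^2$, we have $\|(I-P)M\|_{\rm op}\le2\|\widetilde M-M\|_{\rm op}$. By (1), $A^1_s\circ A^1_s$ lies within $\lambda^C\|\widetilde M-M\|_{\rm op}$ of the range of $P$. Put $\eta=\delta^3/(2kr)$. If $W$ is a large enough fixed power of $\lambda$, this distance is at most $\eta$, because the last two terms of (2) are negligible.

Take an $\eta$-net of the ball of radius $\lambda^2$ in the range of $P$. It contains a vector $q$ within $2\eta$ of $A^1_s\circ A^1_s$. The numbers $\sqrt{\max\{q_v,0\}}$ then differ from $|a_{vs}|$ by more than $\delta$ for at most $4\eta^2n/\delta^4\le\delta n/(kr)$ vertices.

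List the arrays obtained from all choices of one net point for each of the $kr$ columns. Their number is bounded by a fixed power of $\lambda$. ∎

### B.2 Certification

**Lemma B.2.** *For every scale $\rho$ there is a scale $\delta$ such that one batch turns a $\delta$-estimate into a certified $\rho$-estimate w.h.p. This holds in both the signed and the unsigned case.*

*Proof.* Put $\gamma=\mathrm e^{-150}$. Choose a fixed power $B\ge2$ of $\lambda$ with $kr(\lambda/B)^6\le\min\{\gamma,\rho\}/2$. Let
$$\kappa=2rk(2B)^k\delta,\qquad \mathcal G=(\delta\mathbb Z)^r\cap[-B,B]^r.$$
Say that $y\in\mathcal G$ *fits* an entry $e\ni v$ if $|Y_e-(\sigma\circ y)\cdot\hat w_{e,v}|\le\kappa$ for some $\sigma\in\Sigma$. For each $v$, look for a grid point that fits at least $D/4$ sampled entries of its slice. If there is one, put $v$ in the output set and make that point its new row.

Call $e$ *clean for $v$* if each $u\in e\setminus\{v\}$ satisfies $d(x_u,a_u)\le\delta$ and $\|a_u\|_\infty\le B$. If $\delta\le\gamma/2$, all but a fraction $\gamma$ of each slice is clean. For a clean entry, telescoping the product and using $\xi\le\delta$ gives $\sigma_e\in\Sigma$ such that
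$$\Big|\big(Y_e-(\sigma\circ y)\cdot\hat w_{e,v}\big)-(a_v-\sigma_e\circ\sigma\circ y)\cdot w_{e,v}\Big|\le\kappa/2\tag{3}$$
for all $y\in\mathcal G$ and $\sigma\in\Sigma$. This needs no bound on $a_v$.

Suppose that $d(y,a_v)>\rho$. By (3), a clean entry that $y$ fits satisfies $|(a_v-\sigma\circ y)\cdot w_{e,v}|\le2\kappa$ for some $\sigma\in\Sigma$. By Lemma A.1 iii), such entries make up a fraction at most
$$2^rk\big(\lambda(2\kappa/\rho)^{1/(k-1)}+n^{-1/3}\big)$$
of the slice. Choose $\delta$ to make this at most $\gamma$. The number of sampled entries that $y$ fits is then binomial with mean at most $2\gamma D$. It reaches $D/4$ with probability at most $(8\mathrm e\gamma)^{D/4}\le\mathrm e^{-36D}\le n^{-3}$. There are $kn$ vertices and at most $n$ grid points. Hence w.h.p. every accepted row is accurate to $\rho$.

Now suppose that $\|a_v\|_\infty\le B$, which fails for at most $\rho n/2$ vertices. By (3), a grid point within $\delta$ of $a_v$ fits every clean entry. By Chernoff's bound, at least $D/4$ clean entries are sampled except with probability $\mathrm e^{-D/9}$. Markov's inequality shows that w.h.p. at most $\rho n/2$ further vertices are rejected. ∎

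### B.3 Signs

**Lemma B.3.** *For every scale $\rho$ there is a scale $\delta$ with the following property. From a certified unsigned $\delta$-estimate and one batch, one can compute an array $X'$ that w.h.p. satisfies (R1) with $2\lambda$ in place of $\lambda$, and $\|T(X')-T\|\le\rho$.*

*Proof.* Let $(X,S)$ be the estimate, and let $\gamma<1/4$ be a scale to be fixed below. Choose a fixed power $B\ge2$ of $\lambda$ with $kr(\lambda/(B-1))^6\le\gamma/3$. Again put $\kappa=2rk(2B)^k\delta$.

Call $e$ *decodable* if $e\subseteq S$, every $v\in e$ has $\|x_v\|_\infty\le B$, and exactly one $\sigma\in\{\pm1\}^r$ satisfies
$$\Big|Y_e-\sum_s\sigma_s\prod_{v\in e}|x_{vs}|\Big|\le\kappa.\tag{4}$$
Write $a_{vs}=z_{vs}|a_{vs}|$ with $z_{vs}=\pm1$. Under the first two conditions, replacing $Y$ by $T$ and $X$ by $A$ changes the left side of (4) by at most $\kappa$. The true pattern $\sigma_s=\prod_{v\in e}z_{vs}$ therefore satisfies (4). So every decodable entry reveals its true pattern.

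Suppose that another pattern also satisfies (4), and differs from the true one on $I\ne\emptyset$. Then $|\sum_{s\in I}\prod_{v\in e}a_{vs}|\le\kappa$. By Lemma A.1, the fraction of entries that are not decodable is thus at most
$$\delta+\gamma/3+2^rk(\lambda\kappa^{1/k}+n^{-1/3}).$$
Choose $\delta$ to make this at most $\gamma$.

For each $s$, solve the equations $\prod_{v\in e}z'_{vs}=\sigma_s(e)$, taken over the sampled decodable entries, by elimination over $\mathbb F_2$. The true signs are one solution. For any solution, $u_v=z_{vs}z'_{vs}$ has product $1$ on all these entries.

Consider any $u\in\{\pm1\}^V$ with product $-1$ on at least a fraction $2\gamma$ of all entries. At least $\gamma n^k$ of those entries are decodable, and the batch misses them all with probability at most $\mathrm e^{-\gamma Dn}$. Since $\gamma D\ge k$, a union bound over the $2^{kn}$ vectors excludes every such $u$ w.h.p.

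For our solution, the averages $\bar u_\ell$ of $u$ over $V_\ell$ therefore satisfy $\prod_\ell\bar u_\ell>1-4\gamma$. Their signs multiply to $1$, and $u$ equals the sign of $\bar u_\ell$ on all but $2\gamma n$ vertices of $V_\ell$. Let $A'$ be the $1$-rescaling of $A$ given by these signs.

Put $x'_{vs}=z'_{vs}|x_{vs}|$ on $S$, and $x'_v=0$ elsewhere. Then $|x'_{vs}|\le|a_{vs}|+\delta$ everywhere, which gives the moment bound. In each column, $|x'_{vs}-a'_{vs}|$ is at most $\delta$ outside $3\gamma n$ rows, and at most $2|a_{vs}|+\delta$ on those rows. By Hölder's inequality, the column error is at most $\delta+2\lambda(3\gamma)^{1/3}$. Hence $\|T(X')-T\|\le\lambda^C\gamma^{1/3}$, which is at most $\rho$ for a small enough $\gamma$. ∎

### B.4 From Tensors to Factors

**Lemma B.4.** *There is $C_1=C_1(k,r)$ such that the following holds. Suppose that $X$ has column norms at most $2\lambda$ and $\|T(X)-T\|\le\rho\le\lambda^{-C_1}$. Then some $\lambda^{C_1}$-rescaling $A'$ of $A$ satisfies $\|X^\ell_s-A'^\ell_s\|\le\lambda^{C_1}\rho$ for all $\ell,s$.*

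*Proof.* Write $\approx$ for equality up to $\lambda^C\rho$ in norm. The unfolding of $T$ along any mode has $r$th singular value at least $\lambda^{-C}$. By Weyl's inequality the same holds for $T(X)$. Consequently, every $X^\ell$ has singular values in $[\lambda^{-C},\lambda^C]$.

Fix $t$, and contract the first mode with the vector dual to $A^1_t$ in the column span of $A^1$. This gives coefficients $c_s$ with
$$A^2_t\otimes\dots\otimes A^k_t\approx\sum_sc_s\,X^2_s\otimes\dots\otimes X^k_s.$$
Since $k\ge3$, we may view both sides as matrices, with mode 2 against the remaining modes. The left side has rank one. The second singular value of the right side is at least $\lambda^{-C}$ times the second largest $|c_s|$. We may therefore drop all terms but one, indexed by $\pi(t)$. Comparing norms shows that $|c_{\pi(t)}|\ge\lambda^{-C}$.

For $\ell\ge2$, project mode $\ell$ onto the orthogonal complement of $A^\ell_t$. The left side vanishes, so $X^\ell_{\pi(t)}\approx c_{\ell t}A^\ell_t$ for some $c_{\ell t}$ with $\lambda^{-C}\le|c_{\ell t}|\le\lambda^C$. The map $\pi$ is injective because $A^2$ is well conditioned.

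Let $A'$ be the rescaling with this permutation and these multipliers, compensated in mode 1. Then $X^\ell\approx A'^\ell$ for $\ell\ge2$, and so
$$\sum_s(X^1_s-A'^1_s)\otimes X^2_s\otimes\dots\otimes X^k_s\approx0.$$
The singular value bounds now give $X^1\approx A'^1$. ∎

### B.5 Refinement

**Lemma B.5.** *There is a scale $\delta$ with the following property. From a certified signed $\delta$-estimate and one batch, one can compute a set $S$ and rows $(y_v)_{v\in S}$ such that, w.h.p., $|V\setminus S|\le n/\lambda$ and $\sum_{v\in S}|y_v-a'_v|^2\le\lambda^C\xi^2n$ for some $2$-rescaling $A'$ of $A$.*

*Proof.* Let $(X,S_0)$ be the estimate. Delete from $S_0$ the vertices with $\|x_v\|_\infty>\lambda^C$. By Lemma A.1 i), for a suitable $C$ and small $\delta$ we still have $|V\setminus S_0|\le n/(2\lambda)$. For an array $h$, let
$$L_e(h)=\sum_{v\in e}h_v\cdot\hat w_{e,v}$$
be the derivative of $T(\cdot)_e$ at $X$. Let $H$ be the matrix of the quadratic form $\sum_{e\in\Omega,\,e\subseteq S_0}L_e(h)^2$. Its $r\times r$ diagonal blocks are denoted by $H_v$. The algorithm can compute both $H$ and $\mathbb EH$.

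*Trimming.* Let $\alpha$ be a scale to be fixed below. Start with the set $U$ of vertices $v\in S_0$ that lie in more than $2D$ sampled entries or have $\|H_v-\mathbb EH_v\|_{\rm op}>\alpha D$. By Chebyshev's inequality, each vertex belongs to $U$ with probability at most $\lambda^C/(\alpha^2D)$. Hence w.h.p. $|U|\le u:=\lfloor\alpha n/(12k)\rfloor$.

Repeatedly add to $U$ any vertex of $S_0\setminus U$ that lies in more than $\alpha D$ sampled entries meeting $U$. Suppose that $u$ vertices get added. At that point $|U|\le2u$, and more than $\alpha Du/k$ sampled entries meet $U$ at least twice. Lemma A.3, with parameter $\alpha/(2k)$, rules this out w.h.p. The final set $S=S_0\setminus U$ therefore has $|V\setminus S|\le n/\lambda$.

The part of $H$ outside its diagonal blocks consists of at most $(kr)^2$ matrices of the form in Lemma A.2. Its deviation from its mean thus has norm at most $\lambda^CD^{3/4}\le\alpha D$. Also, each vertex of $S$ lies in at most $\alpha D$ sampled entries meeting $U$. It follows that, for every $h$ supported on $S$,
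$$\sum_{e\in\Omega,\ e\subseteq S}L_e(h)^2\ \ge\ p\sum_{e\subseteq S}L_e(h)^2-\lambda^C\alpha D|h|^2.\tag{5}$$

*Fixing the scaling.* Set the rows of $X$ outside $S$ to zero. For small $\delta$, Lemma A.1 ii) puts the singular values of each $X^\ell$ in $[\lambda^{-C},\lambda^C]$. Call $h$ *normalized* if it is supported on $S$ and $((X^\ell)^+h^\ell)_{ss}=0$ for all $s$ and all $\ell<k$. Here $+$ denotes the pseudoinverse.

Define a map $\Phi_\ell$ into Euclidean $\mathbb R^n$ as follows. Its first $r$ coordinates are given by $(X^\ell)^+$. The others record, isometrically, the component orthogonal to the columns of $X^\ell$. Both $\Phi_\ell$ and its inverse have norm at most $\lambda^C$. Applying these maps in all modes turns the tensor $L(h)$ into
$$\sum_{\ell,s}\mathbf 1_s\otimes\dots\otimes\Phi_\ell h^\ell_s\otimes\dots\otimes\mathbf 1_s,$$
where $\mathbf 1_s$ is a standard basis vector.

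If $h$ is normalized, these summands have disjoint supports. Summands with different $s$ cannot overlap, because $k\ge3$. Summands with the same $s$ can overlap only at $(s,\dots,s)$, where all but the one with $\ell=k$ vanish. Thus $\|L(h)\|^2\ge\lambda^{-C}|h|^2/n$.

The first term on the right of (5) equals $Dn\|L(h)\|^2$. We can therefore fix $\alpha$ so that, with $\mu=\lambda^{-C}$,
$$\sum_{e\in\Omega,\ e\subseteq S}L_e(h)^2\ge2\mu D|h|^2\qquad\text{for all normalized }h.\tag{6}$$

*Convexity.* Let $\mathcal K$ be the convex set of arrays $y$ on $S$ such that $y-X$ is normalized and $\max_v\|y_v-x_v\|_\infty\le\sqrt\delta$. The numbers $((X^\ell)^+A^\ell)_{ss}$ are within $\lambda^C\delta$ of $1$. Divide the columns of $A$ in modes $\ell<k$ by these numbers, and compensate in mode $k$. For small $\delta$, this gives a $2$-rescaling $A'$ whose restriction $a'$ to $S$ lies in $\mathcal K$.

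Consider
$$F(y)=\tfrac12\sum_{e\in\Omega,\ e\subseteq S}(T(y)_e-Y_e)^2.$$
On $\mathcal K$, each residual is at most $\lambda^C\sqrt\delta+\xi$, and the gradient of $T(y)_e$ is within $\lambda^C\sqrt\delta$ of $L_e$. Each summand involves $k$ vertices, and each vertex occurs in at most $2D$ summands. Hence the Hessian of $F$ differs from the form in (6) by at most $\lambda^C(\sqrt\delta+\xi)D$ in operator norm.

Fix $\delta$ to make this at most $\mu D$. Then $F$ is $\mu D$-strongly convex and $\lambda^CD$-smooth on $\mathcal K$. Its minimizer $y^*$ over $\mathcal K$ satisfies
$$|y^*-a'|\le\frac{|\nabla F(a')|}{\mu D}\le\lambda^C\xi\sqrt n.$$
Projected gradient descent finds $y^*$ to within $\xi$ in $\lambda^C\log(n/\xi)$ steps. Each projection is a convex quadratic program. ∎

### B.6 Proof of Theorem 3.2

Let $\rho$ be a small scale. Apply Lemma B.1 to the first batch. Run the procedures of Lemmas B.2 and B.3 on every member of the list, using the second and third batches. Discard a candidate if its equations are inconsistent, or if its output violates (R1) with $2\lambda$. Choose the scales of these three lemmas in reverse order. Then w.h.p. some remaining candidate has $\|T(X)-T\|\le\rho$.

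Score each remaining candidate on the fourth batch by
$$\frac1{Dn}\sum_{e\in\Omega}(Y_e-T(X)_e)^2.$$
The score has mean $\|Y-T(X)\|^2$. By the moment bounds, its variance is at most $\lambda^C/(Dn)$. Chebyshev's inequality and a union bound put all scores within $\rho^2$ of their means w.h.p. Since $\xi\le\rho$, the candidate with the least score satisfies $\|T(X)-T\|\le4\rho$.

By Lemma B.4, its columns are within $4\lambda^{C_1}\rho$ of those of a $\lambda^{C_1}$-rescaling $A'$. This array is $\lambda'$-regular with $\lambda'=\lambda^{C_1+1}$, which does not depend on $\rho$. By Markov's inequality, $X$ is a signed $\delta$-estimate of $A'$ for any prescribed scale $\delta$, provided that $\rho$ was chosen small enough.

Condition on the first four batches. Apply Lemmas B.2 and B.5 to $A'$ and $\lambda'$, using the last two batches. Their requirements determine $\delta$, and hence $\rho$ and all the earlier scales. Finally choose $C_0$. Every list and grid has at most $n$ elements, so the running time is as claimed. ∎

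## Appendix C: Proof of the Threshold Result

**Lemma C.1.** *If $A$ is $\phi$-smoothed with $\phi\le n$, then w.h.p. the following hold.*

*i) $A$ is $4\phi$-regular.*

*ii) For every vertex $v$ and all distinct entries $e_1,\dots,e_r$ containing it, $|\det(w_{e_1,v},\dots,w_{e_r,v})|\ge n^{-C}$.*

*Proof.* Chebyshev's inequality gives (R1). For (R2), condition on all coordinates of $a_v$ except $a_{vs}$. Then $Q$ is a monic quadratic in $a_{vs}$. Its absolute value can be at most $t^2$ only within distance $t$ of the real part of a root, and this has probability at most $4\phi t$.

The sets $\{|Q|\le t^2\}$ are intersections of two halfspaces in the quadratic monomials, so they have bounded VC dimension. By symmetrization and Sauer's lemma, the expected largest deviation of their empirical frequencies is $O(\sqrt{(\log n)/n})$. This argument requires independent rows but not identical distributions. Part i) follows.

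For ii), let $f$ be a multilinear polynomial in the $a_{us}$, of degree $q$, with a degree-$q$ coefficient equal to $\pm1$. We claim that $\mathbb P(|f|<t^q)\le2q\phi t$. This is clear for $q=0$. Otherwise write $f=xg+h$, where $x$ is a variable of that monomial. By induction, $|g|\ge t^{q-1}$ except with probability $2(q-1)\phi t$. When this holds, $|f|<t^q$ confines $x$ to an interval of length at most $2t$.

Each determinant is such a polynomial, with $q=(k-1)r$, because distinct permutations give distinct multilinear monomials. Take $t=n^{-kr-2}$ and a union bound over at most $kn^{kr}$ determinants. ∎

**Lemma C.2.** *W.h.p., every nonempty $U\subseteq V$ with $|U|\le n/(1200k)$ contains a vertex $v$ such that at least $r$ of the first $\tau$ entries meet $U$ exactly in $v$.*

*Proof.* Put $L=\log n$. Generate the order from independent uniform arrival times. Thresholding these times gives nested batches $\Omega^-\subseteq\Omega^+$ of degrees $0.9L$ and $2L$.

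In $\Omega^-$, the slices of one mode are independently empty with probability $(1+o(1))n^{-0.9}$. In $\Omega^+$, a slice has fewer than $r$ entries with probability $n^{-2+o(1)}$. So w.h.p. the set of the first $\tau$ entries lies between $\Omega^-$ and $\Omega^+$.

Call a vertex *low* if it lies in at most $0.01L$ entries of $\Omega^-$. We claim that w.h.p. the union of two intersecting, possibly equal, entries of $\Omega^+$ never contains two low vertices.

To see this, fix the entries and the two vertices. Ignore those entries, as well as all entries containing both vertices. The two remaining degrees in $\Omega^-$ are independent of each other and of the fixed entries. They have mean $(0.9-o(1))L$, so by Chernoff's bound each is at most $0.01L$ with probability at most $n^{-0.8}$. The expected number of intersecting pairs in $\Omega^+$ is $O(nL^2)$. The claim thus fails with probability $O(n^{-0.6}L^2)$.

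Also, w.h.p. no two vertices share three entries of $\Omega^+$, since $(kn)^2(2L/n)^3\to0$. Consequently, a vertex that is not low lies in at most two entries of $\Omega^+$ that contain a low vertex.

If all vertices of $U$ are low, any of them will do. Each has at least $r$ revealed entries, and none of these contains another low vertex.

Otherwise let $U'$ consist of the vertices of $U$ that are not low. Apply Lemma A.3 to $\Omega^+$ with $\alpha=1/(400k)$. Some $v\in U'$ lies in fewer than $2k\alpha L=0.005L$ entries containing another vertex of $U'$. At least $0.005L-2\ge r$ of its entries in $\Omega^-$ therefore meet $U$ only in $v$. ∎

**Proof of Theorem 3.1.** For iii), consider a batch of degree $\log n+(r-1)\log\log n+b$, with $b$ constant. A slice has fewer than $r$ entries with probability $(1+o(1))\mathrm e^{-b}/((r-1)!\,n)$. A union bound handles large positive $b$. Independence of the slices of one mode handles large negative $b$. The batch size is within $o(n)$ of its mean w.h.p., which proves iii).

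For i), let $\lambda=\max\{4\phi,1200k\}$ and $D=\max\{\frac1{12}\log n,\lambda^{C_0}\}$. For small $c$ we have $D\le n^{1/4}$.

We simulate six independent batches as follows. Draw the size $m$ of their union from its binomial distribution. Give each of the first $m$ revealed entries an independent membership pattern in $\{0,1\}^6$, with Bernoulli$(p)$ coordinates conditioned not to be all zero. This produces exactly the required distribution. W.h.p. $m\le7Dn\le\max\{\tau,\phi^Cn\}$, by iii).

Round the entries to precision $\xi$ and apply Theorem 3.2, which Lemma C.1 permits. We obtain the rows of a rescaling $A'$, each with error at most $n^C\xi$, outside a set of at most $n/(1200k)$ vertices. Lemma C.2 holds for all sets of this size simultaneously. Propagation therefore continues until every vertex is solved.

The entries of $A'$ are at most $n^C$ in absolute value. Its determinants in Lemma C.1 are at least $n^{-C}$, because $\lambda^{C_0}\le n$. Each propagation step thus multiplies the error bound by at most $n^C$, as long as that bound is below a suitable inverse polynomial. After at most $kn$ steps, the entrywise error of the tensor is at most $n^{C'n}\xi$ for some $C'=C'(k,r)$. Taking $\xi=\varepsilon n^{-C'n}$, with $C'$ large, meets all these conditions and proves i).

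For ii), condition on the order. Some vertex $v$ lies in fewer than $r$ of the first $\tau-1$ entries. Give the estimator every row except $a_v$. The data then supply fewer than $r$ linear functionals of $a_v$. Since $a_v$ has a density, its conditional distribution almost surely has no atoms.

The vectors $w_{e,v}$ almost surely span $\mathbb R^r$, so different values of $a_v$ give different tensors. The conditional distribution of $T$ therefore has no atoms either. The largest mass that it gives to a ball of radius $\varepsilon$ tends to zero with $\varepsilon$. Dominated convergence proves ii). ∎

## Appendix D: Proof of the Gaussian Noise Result

**Proof of Theorem 4.1.** Put $L=\log n$ and $\xi=\varepsilon/C_2$, where $C_2$ is a large constant chosen last. Define $R$ and $D$ by
$$R^k=(1+\nu)\sqrt{4kL}/\xi,\qquad D=\mathrm e^{kR^2}.$$
Then $L^{1/k}\le R^2=O((L/\varepsilon^2)^{1/k})=O(\sqrt L)$. Thus $\mathrm e^{R^2}$ exceeds every power of $L$ and is $n^{o(1)}$. We use eight independent batches of degree at most $D$, simulated as in Appendix C. This gives the stated sample size.

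Standard Gaussian and chi-squared tail bounds show that the following hold w.h.p.

- Every entry has $|\nu g_e|\le\nu\sqrt{4kL}$ and $|Y_e|\le L^k$.
- The Gram matrix of each $A^\ell$ is entrywise within $n^{-1/3}$ of the identity.
- The average of $Y_e^2$ over the slice of $v$ is $|a_v|^2+\nu^2+o(1)$, uniformly in $v$.
- Each $n\times n^{k-1}$ unfolding of $(g_e)$ has Euclidean operator norm at most $3n^{(k-1)/2}$.

*Finding long rows.* By Bernstein's inequality, the first batch estimates every $|a_v|^2$ to within $1/2$ w.h.p. Let $q=\mathbb P(R^2\le\chi_r^2\le R^2+1)$ and $n'=\lfloor qn/2\rfloor$. For large $n$ we have $n'\ge n\mathrm e^{-R^2}$.

In each mode, select $n'$ vertices whose estimates lie in $[R^2-\frac12,R^2+\frac32]$. W.h.p. there are enough of them, and they all belong to
$$J_\ell=\{v\in V_\ell:R^2-1\le|a_v|^2\le R^2+2\}.$$
The chi-squared density varies by a bounded factor on this interval, so $|J_\ell|\le Cn'$ w.h.p.

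We claim that the selected rows, divided by $R$, form a $\lambda$-regular array of side $n'$ for a constant $\lambda=\lambda(k,r)$. Their lengths lie in $[1/2,2]$, which gives (R1).

For (R2), condition on the lengths. The directions of the rows in $J_\ell$ are then independent and uniform. If $g$ is standard Gaussian in $\mathbb R^r$ with direction $\theta$, then
$$\mathbb P(|Q(\theta)|\le t^2)\,\mathbb P(|g|\le1)\le\mathbb P(|Q(g)|\le t^2)\le2t.$$
By the uniform convergence argument of Lemma C.1, w.h.p. at most $Ctn'+n'^{2/3}$ vertices of $J_\ell$ have $|Q(a_v/R)|\le t^2$, for all $Q$ and $t$ simultaneously. This bound passes to the selected subset, and the claim follows.

*Solving the subtensor.* On the selected vertices, $Y/R^k$ is entrywise within $\xi$ of $T/R^k$. Apply Theorem 3.2 there with degree $\frac1{12}\log n'$. Each of its six batches is the restriction of a full batch of degree at most $L(n/n')^{k-1}\le D$.

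We obtain sets $S_\ell$ of at least $n'/2$ vertices, and rows $x_u$ on them. These rows approximate $a'_u/R$ with root mean square error at most $C\xi$, where $A'$ is a $C$-rescaling of $A$. Here $C$ does not depend on $C_2$.

*Extending to all rows.* Fix a mode $\ell$, and let $f$ range over the $N$ tuples in $\prod_{\ell'\ne\ell}S_{\ell'}$. Let $w_f$ and $\hat w_f$ be the entrywise products, over $u\in f$, of $a'_u/R$ and of $x_u$. For $v\in V_\ell$ we have $T_{v,f}=R^{k-1}a'_v\cdot w_f$.

By Lemma A.1, for large $C_2$ the matrix $G=\frac1N\sum_f\hat w_f\hat w_f^\top$ and its inverse have bounded norm. Also $G^{-1}\frac1N\sum_f\hat w_fw_f^\top=I+O(\xi)$. Using the last batch, of degree $D$, set
$$\hat a_v=R^{1-k}G^{-1}\frac1{pN}\sum_{f:\,(v,f)\in\Omega}Y_{v,f}\,\hat w_f.$$

We bound the root mean square error over $v$ by splitting it into three parts.

- The signal part of the mean over the batch differs from $a'_v$ by $O(\xi)|a'_v|$. This contributes $O(\xi)$.
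- By the operator norm bound, the noise part of that mean contributes $O(n^{(k-1)/2}/\sqrt{nN})=n^{-1/2+o(1)}$. This bound does not require $\hat w$ to be independent of the noise.
- Since $pN\ge2^{1-k}\mathrm e^{R^2}$, the sampling variance is $O(L^{2k}\mathrm e^{-R^2})$. By Markov's inequality, sampling contributes $o(\varepsilon)$ w.h.p.

Every column of $A'$ is therefore estimated to within $C\xi+o(\varepsilon)$. These columns have bounded norms, so $\|T(\hat A)-T\|\le C\xi+o(\varepsilon)$. This is at most $\varepsilon$ once $C_2$ is large enough. ∎
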